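# THE PRICE OF KNOWING ONLY THE ORDER OF THE SPARSITY CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal weights for ℓ₁ minimization are computed from the sparsity fraction of every class of a non-uniform model. We determine what is lost when only the order of the coordinates, from densest to sparsest, is known. Consider recovery of a fixed signal from Gaussian measurements, over all models with sparsity at most $k$ and optimally weighted threshold at most $M$. Suppose that the decoder runs $P$ convex programs chosen in advance, and let $b=1+\log P$. When $k$ is large and the dimension exceeds $k$ by a factor exponential in $\max\{M/k,b\}$, the best threshold exceeds $M$ by $\Theta(k\log(1+M/(kb)))$, with leading constant 2 as $M/(kb)\to\infty$. Weighted ℓ₁ norms achieve this in every dimension, and the lower bound holds for arbitrary convex regularizers. In particular, in high enough dimension, $\exp(\Theta(1/\varepsilon))$ programs are necessary and sufficient to come within a factor $1+\varepsilon$ of $M$.

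**Index Terms**— weighted ℓ₁ minimization, ordinal prior information, convex regularizers, recovery threshold, lower bounds

## 1. INTRODUCTION

A structured signal $\mathbf x\in\mathbb R^n$ is commonly recovered from $m$ linear measurements by solving

$$\min_{\mathbf z} f(\mathbf z)\quad\text{subject to}\quad \mathbf{Az}=\mathbf{Ax}, \tag{1}$$

where $f$ is convex. Throughout, $\mathbf A$ has i.i.d. standard Gaussian entries. If the coordinates fall into classes with different fractions of non-zero entries, a natural choice of $f$ is $\|\mathbf z\|_{\mathbf w}=\sum_jw_j|z_j|$.

Krishnaswamy, Oymak and Hassibi [1] computed the threshold of this program for any number of classes, simplifying [2] by the method of [3]. Their optimal weights require all the sparsity fractions, and so does their closed-form heuristic. The qualitative rule behind both is that sparser classes deserve larger weights, and this rule uses only the order of the classes. An order is often all that is available. It may come from frequencies, time lags or the uncalibrated scores of a predictor. We ask how much of the gain in [1] can be kept in that case.

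**Contributions:** We answer this for decoders that run a fixed list of programs (1) and return the sparsest output.

- On models with sparsity at most $k$ and optimally weighted threshold at most $M$, one explicit weight vector loses at most $2k\log(M/k)+O(k)$ measurements. It depends only on $k$, $M$ and the order.
- For large $k$, and $n/k$ exponentially large in $M/k$, no convex regularizer improves on this loss by more than $O(k)$. No symmetry or separability is assumed.
- For lists of $P$ programs we prove matching bounds, the lower one again in high enough dimension.
- If the classes and the overall sparsity are known, a closed-form rule that ignores the fractions is within a factor 2 of optimal. The heuristic of [1] can lose a factor greater than 2.2.

Section 2 sets up the model and Section 3 states the theorems, which are proved in Section 4. Section 5 discusses earlier work and the closed-form rule.

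## 2. SIGNAL MODEL

**Definition 2.1 (Ranked model)** *A ranked model is a partition of $\{1,\dots,n\}$ into consecutive intervals, called classes, together with sparsity fractions in $[0,1]$ that do not increase from one class to the next. A signal obeys the model if each class contains exactly its fraction of non-zero entries. We write $\beta_j$ for the fraction of the class containing coordinate $j$, denote the model by $\beta$, and put $|\beta|=\sum_j\beta_j$.*

This is the model of [1] with the classes sorted. The values of the non-zero entries and their positions within a class are arbitrary.

Logarithms are natural, and $\log_+=\max\{\log,0\}$. Let $g$ be a standard Gaussian variable with density $\varphi$, and define

$$q(\tau)=\mathbb E(|g|-\tau)_+^2,\qquad J(s,\tau)=s(1+\tau^2)+(1-s)q(\tau),\qquad \psi(s)=\inf_{\tau\ge0}J(s,\tau).$$

For $s\in(0,1]$, let $\tau(s)$ be the minimizer. In this notation, the number of measurements in [1, Theorem 4.2] is

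$$n\,\alpha(\mathbf w)=\inf_{t\ge 0}\sum_jJ(\beta_j,tw_j). \tag{2}$$

Step 1 of that theorem is the stationarity condition in $t$. Optimizing the weights gives the *optimally weighted threshold* (see also [4, 5])

$$m^*(\beta)=\sum_j\psi(\beta_j)\ \ge\ |\beta| .$$

For a proper convex $f$, let $D$ be the closed cone generated by $\{\mathbf z-\mathbf x:f(\mathbf z)\le f(\mathbf x)\}$. With $\mathbf g$ a standard Gaussian vector, its statistical dimension is

$$\delta(f,\mathbf x)=\mathbb E\|\Pi_D\mathbf g\|_2^2=\mathbb E\max_{\mathbf v\in D}\big(2\langle \mathbf g,\mathbf v\rangle-\|\mathbf v\|_2^2\big). \tag{3}$$

**Definition 2.2 (List threshold)** *For $0<k\le M$, let $\mathcal X(k,M)$ be the set of signals in $\mathbb R^n$ that obey some ranked model with $|\beta|\le k$ and $m^*(\beta)\le M$. Put*

$$m_P(k,M)=\inf_{f_1,\dots,f_P}\ \sup_{\mathbf x\in\mathcal X(k,M)}\ \min_{l\le P}\ \delta(f_l,\mathbf x),$$

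*where the infimum is over all lists of $P$ proper convex functions.*

The list is fixed before $\mathbf A$ and $\mathbf{Ax}$ are seen. Different signals of the same model may be recovered by different members of the list.

## 3. MAIN THEOREMS

The meaning of Definition 2.2 comes from the following known result.

**Theorem 3.1 (Phase transition [6, Theorem II])** *Fix $\mathbf x$, a proper convex $f$ and $\eta\in(0,1)$, and let $a=\sqrt{8n\log(4/\eta)}$. The probability that $\mathbf x$ is the unique solution of (1) is at least $1-\eta$ if $m\ge\delta(f,\mathbf x)+a$, and at most $\eta$ if $m\le\delta(f,\mathbf x)-a$.*

So $m_P$ is the number of measurements that the best list needs, up to $O(\sqrt{n\log 2P})$. Above it, each signal is likely to be among the outputs. It can be recognized there, since a fixed signal with fewer than $m$ non-zero entries is almost surely the unique sparsest solution. Below it, a union bound shows that some signal is likely to be missed by all $P$ programs.

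From now on, $c$ and $C$ are positive absolute constants, and

$$L=M/k,\qquad b=1+\log P .$$

**Theorem 3.2 (Weights from the order)** *For all $n$, $P$ and $0<k\le M$ there are $P$ non-negative weight vectors with the following property. For every ranked model with $|\beta|\le k$ and $m^*(\beta)\le M$, one of them satisfies*

$$\delta(\|\cdot\|_{\mathbf w},\mathbf x)\le m^*(\beta)+2k\log_+(L/b)+C\min\{k,M/b\}$$

*for every $\mathbf x$ obeying $\beta$. For $P=1$ one may take*

$$w_j=\tau(p_j),\qquad p_j=\frac{\min\{1,(k/j)^{1+1/(3L)}\}}{1+3L}, \tag{4}$$

*and then the excess over $m^*(\beta)$ is at most $2k\log(1+3L)+4k$.*

**Theorem 3.3 (Lower bound for all convex regularizers)** *Fix $P$ and $L\ge1$. If $k$ is large enough in terms of $P$ and $L$, $M=Lk$, and $n\ge k\exp(\max\{L,Cb\})$, then*

$$m_P(k,M)\ge M+\max\big\{2k\log(L/b)-Ck,\ \ c\min\{k,M/b\}\big\}.$$

*The models used in the proof share one partition, so the bound holds even if that partition is known.*

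Under the hypotheses of Theorem 3.3, the two theorems give

$$m_P-M=\Theta\big(k\log(1+L/b)\big)\qquad\text{and}\qquad m_P=M+2k\log(1+L/b)+O(k).$$

Some exponential condition on $n/k$ is unavoidable. Plain ℓ₁ minimization has threshold at most $2k\log(n/k)+2k$, which is below $M$ when $n<ke^{L/2-1}$.

Taking $k=M$ removes the constraint on the sparsity, and the excess becomes $\Theta(M/b)$. This gives the following.

**Corollary 3.4** *Let $0<\varepsilon<c$. For all $n$ and $M$, a list of at most $e^{C/\varepsilon}$ weighted ℓ₁ programs has threshold at most $(1+\varepsilon)M$ on all ranked models with $m^*\le M$. If $M$ is large enough in terms of $\varepsilon$ and $n\ge Me^{C/\varepsilon}$, then no list of at most $e^{c/\varepsilon}$ convex programs has this property.*

## 4. ANALYSIS OF THE LIST THRESHOLD

### 4.1. The cost of mismatched weights

Let $d(s,p)=s\log(s/p)-s+p$ and $h(s)=s(1+\log(1/s))$. Terms of the form $s\log(\cdot)$ are zero at $s=0$.

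**Lemma 4.1** *For $0<s<1$ we have $\frac13\le-s\psi''(s)\le2$. Moreover:*

*(a) $h(s)\le3\psi(s)$ for $s\in[0,1]$.*

*(b) $J(s,\tau(p))\le\psi(s)+2d(s,p)$ for $s\in[0,1]$ and $p\in(0,1]$.*

*(c) $\psi(s)\le s(2\lambda-3\log\lambda+3)$ if $\lambda=\log(1/s)\ge5$.*

*Proof.* Let $Q(\tau)=\Pr(|g|>\tau)$ and $q_1(\tau)=\mathbb E(|g|-\tau)_+=2\varphi-\tau Q$. Then $q'=-2q_1$ and $q_1'=-Q$. At $\tau=\tau(s)$,

$$s=\frac{q_1}{q_1+\tau},\qquad \frac{ds}{d\tau}=-\frac{2\varphi}{(q_1+\tau)^2},\qquad \psi'(s)=1+\tau^2-q .$$

Hence $-s\psi''(s)=q_1(q_1+\tau)^2/\varphi$. The classical Mills ratio bounds $\frac{\tau}{\tau^2+1}\le\frac{Q}{2\varphi}\le\frac{\tau^2+2}{\tau^3+3\tau}$ give

$$\frac2{\tau^2+3}\le\frac{q_1}{\varphi}\le\frac2{\tau^2+1}.$$

Since $q_1+\tau=\mathbb E\max\{|g|,\tau\}$, its square lies between $\max\{2/\pi,\tau^2\}$ and $1+\tau^2$. This proves the first claim.

The function $\psi(s)-s-\frac13s\log(1/s)$ is therefore concave. It vanishes at 0 and 1, which gives (a).

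For $p<1$, the line $J(\cdot,\tau(p))$ is tangent to $\psi$ at $p$. So the right side of (b) minus the left side is convex in $s$ and has a double zero at $p$. The case $p=1$ follows by continuity.

For (c), take $\tau^2=2\lambda-3\log\lambda\ge\lambda$ and use $q(\tau)\le4\varphi(\tau)/\tau^3\le2s$. ∎

Our weights will not be constant on the unknown classes. The next lemma nevertheless covers every placement of the support.

**Lemma 4.2** *Let $\mathbf x$ obey $\beta$. Let $\tilde p\in[0,1]^n$ be constant on classes and positive exactly where $\beta$ is positive. Let $p\ge\tilde p$ have positive entries, and put $w_j=\tau(\min\{p_j,1\})$. Then*

$$\delta(\|\cdot\|_{\mathbf w},\mathbf x)\le m^*(\beta)+2\sum_j\Big(\beta_j\log\frac{\beta_j}{\tilde p_j}-\beta_j+p_j\Big).$$

*Proof.* We may assume $p\le1$. The subdifferential lies in the polar of the descent cone. As in [3, 7], this gives

$$\delta(\|\cdot\|_{\mathbf w},\mathbf x)\le\mathbb E\,\mathrm{dist}^2(\mathbf g,\partial\|\mathbf x\|_{\mathbf w})=\sum_jJ(\mathbf 1_{x_j\ne0},w_j). \tag{5}$$

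Where $\beta_j=0$, the summand is at most $2p_j$ by Lemma 4.1(b). On the other classes, note that $\partial_pJ(s,\tau(p))=\psi''(p)(s-p)\le2$ for all $s\ge0$. So the summand is at most $J(\mathbf 1_{x_j\ne0},\tau(\tilde p_j))+2(p_j-\tilde p_j)$. Since $J$ is affine in $s$, summing over a class replaces the indicator by $\beta_j$. Now apply Lemma 4.1(b). ∎

### 4.2. Proof of Theorem 3.2

We cover the non-increasing profiles in two ways. The first cover is coarse and works at all scales.

**Lemma 4.3** *Let $k>0$, and let $t$ be an integer with $1\le t\le\Lambda$. There is a list of $e^{O(t)}$ positive vectors $p$, each with $\sum_jp_j\le14k$, with the following property. If $\beta\in[0,1]^n$ is non-increasing, $|\beta|\le k$ and $\sum_j\beta_j\log(1/\beta_j)\le k\Lambda$, then some member satisfies $p_j\ge(t/\Lambda)\beta_j^{1+1/\Lambda}$ for all $j$.*

*Proof.* Put $\ell=\Lambda/t\ge 1$ and $B_i=\{j:i\ell\le\log_+(j/k)<(i+1)\ell\}$ for $i\ge0$. Consider the non-negative integer sequences $(\nu_i)_{i\ge0}$ with $\sum\nu_i\le5t$ and $\sum i\nu_i\le6t^2$. Their number is at most

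$$(5t+1)\,e^{6t}\prod_{i\ge1}(1-e^{-i/t})^{-1}\le(5t+1)\,e^{(6+\pi^2/6)t}.$$

For each of them, put in the list the vector

$$p_j=\frac{k\,(\nu_i+e^{-i/t})}{\Lambda\max\{j,k\}},\qquad j\in B_i .$$

Since $\sum_{j\in B_i}1/\max\{j,k\}\le\ell+1$, we get $\sum p_j\le(k/\Lambda)(\ell+1)(6t+1)\le14k$.

Given $\beta$, let $\mu_i=\sum_{j\in B_i}\beta_j$ and $a_i=\max_{j\in B_i}\beta_j\max\{j,k\}$, with $a_i=0$ if $B_i$ is empty. Monotonicity gives $\beta_j\le\min\{1,k/j\}$. Thus $a_0\le k$ and $i\ell\le\log(1/\beta_j)$ on $B_i$, and so $\sum i\mu_i\le kt$.

For $j\in B_i$ with $i\ge1$, the integers in $(j/2,j]$ lie in $B_{i-1}\cup B_i$. Hence $a_i\le2(\mu_{i-1}+\mu_i)$. It follows that $\sum a_i\le5k$ and $\sum ia_i\le6kt$, so the sequence $\nu_i=\lfloor ta_i/k\rfloor$ is admissible. For this sequence and $j\in B_i$,

$$p_j\ge\frac{k\,e^{-i/t}(\nu_i+1)}{\Lambda\max\{j,k\}}\ge\frac t\Lambda\,\beta_j\,e^{-i\ell/\Lambda}\ge\frac t\Lambda\,\beta_j^{1+1/\Lambda}.\qquad∎$$

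The second cover is fine and treats the fractions above $e^{-t}$. Let $v_i=e^{-i^2/t}$ for $0\le i\le t$. Define $\hat\beta_j=v_i$ if $v_{i+1}<\beta_j\le v_i$, and $\hat\beta_j=0$ if $\beta_j\le e^{-t}$.

**Lemma 4.4** *For each integer $t\ge1$ there is a list of $e^{O(t)}$ vectors with the following property. If $\beta\in[0,1]^n$ is non-increasing and $\sum h(\beta_j)\le3M$, then some member $p$ satisfies $p\ge\hat\beta$ and $\sum(p_j-\hat\beta_j)\le M/t$. Moreover, $\sum_{\beta_j>e^{-t}}d(\beta_j,\hat\beta_j)\le48M/t$.*

*Proof.* If $v_{i+1}<\beta_j\le v_i$, then $y=\log(\hat\beta_j/\beta_j)\le(2i+1)/t\le2$ and $i^2/t\le\log(1/\beta_j)$. Hence

$$d(\beta_j,\hat\beta_j)=\beta_j(e^y-1-y)\le2\beta_jy^2\le16h(\beta_j)/t,$$

which proves the last claim.

Let $\Delta_i=v_i-v_{i+1}$ for $i<t-1$, and let $\Delta_{t-1}=v_{t-1}$. With $N_i=\#\{j:\beta_j>v_{i+1}\}$ we have $\hat\beta_j=\sum_{i<t}\Delta_i\mathbf 1_{j\le N_i}$. Define $p$ by the same formula, with each $N_i$ rounded up to an integer multiple $\nu_iM/(t^2\Delta_i)$. Then $p\ge\hat\beta$ and $\sum(p_j-\hat\beta_j)\le M/t$.

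It remains to count the possible sequences $(\nu_i)$. Since $\hat\beta\le e^2\beta$,

$$\sum_{i<t}\Delta_iN_i\Big(1+\frac{i^2}t\Big)\le\sum_j\int_0^{\hat\beta_j}\Big(1+\log\frac1v\Big)dv\le2e^2\sum_jh(\beta_j)\le45M .$$

Using $(i+1)^2\le2t(1+i^2/t)$, we obtain $\sum_{i<t}(i+1)^2\nu_i\le91t^3$. The number of such sequences is at most

$$e^{91t}\prod_{i=1}^t(1-e^{-i^2/t^2})^{-1}\le e^{91t}\prod_{i=1}^t\frac{2t^2}{i^2}\le(2e^{93})^t.\qquad∎$$

We now prove Theorem 3.2. Put $\Lambda=3L$. By Lemma 4.1(a), $\sum h(\beta_j)\le3M=k\Lambda$. Choose $C_1$ so that the product of the two list sizes is at most $e^{C_1t}$, and let $t=\lfloor(\log P)/C_1\rfloor$. If $t\ge1$, then $t=\Theta(b)$.

**Case $t=0$.** The vector $p$ in (4) has $\sum p_j\le k$ and dominates $\tilde p=\beta^{1+1/\Lambda}/(1+\Lambda)$. Lemma 4.2 bounds the excess by $2k\log(1+\Lambda)+4k$. This suffices because $b=O(1)$.

**Case $1\le t\le\Lambda$.** Use Lemma 4.3, and apply Lemma 4.2 with $\tilde p=(t/\Lambda)\beta^{1+1/\Lambda}$. The excess is at most $2k\log(\Lambda/t)+30k$. This suffices because $k\le3M/t$.

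**Case $t>\Lambda$.** Let $\beta'=\min\{\beta,e^{-t}\}$. Since $h$ is increasing, $\sum h(\beta'_j)\le3M$, and so $|\beta'|\le3M/t$. Apply Lemma 4.3 to $\beta'$ with $(3M/t,t)$ in place of $(k,\Lambda)$. It gives $p'\ge(\beta')^{1+1/t}$ with $\sum p'_j\le42M/t$. Let $p''$ be the vector from Lemma 4.4.

Apply Lemma 4.2 to $p=p'+p''$, with $\tilde p=\hat\beta$ where $\beta>e^{-t}$ and $\tilde p=\beta^{1+1/t}$ elsewhere. Half the excess is at most

$$\sum_{\beta_j>e^{-t}}d(\beta_j,\hat\beta_j)+\frac1t\sum_j\beta_j\log\frac1{\beta_j}+\sum_j(p''_j-\hat\beta_j)+\sum_jp'_j\le\frac{94M}t .$$

This suffices because $M/t<k$. ∎

### 4.3. Proof of Theorem 3.3

**Proposition 4.5** *There is an absolute constant $C_0$ such that, if $L\ge C_0b$, $n\ge ke^L$ and $k$ is large enough in terms of $L$ and $P$, then*

$$m_P(k,M)\ge M+2k\log(L/b)-C_0k.$$

This implies Theorem 3.3. Let $C_2=\max\{C_0,e^{(C_0+1)/2}\}$ and $k'=\min\{k,M/(C_2b)\}$. The proposition gives $m_P(k,M)\ge m_P(k',M)\ge M+k'$, which is the second bound. The first bound is the proposition itself when $L\ge C_2b$. Otherwise it follows from the second, provided $C\ge2\log C_2$.

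To prove the proposition, we build many models with almost the same threshold whose supports sit at different scales. One regularizer must serve many of their signals, and one of its descent cones must then contain the directions to all of those signals.

In the proof, $O(\cdot)$ hides absolute constants and $o(k)$ refers to $k\to\infty$ with $L$ and $P$ fixed. We may assume that $L/b$ exceeds any given absolute constant.

**Step 1: The models.** Let $r=\lceil b\rceil$ and $G=\lfloor L/(8r)\rfloor\ge L/(32b)$. Let $S$ be the largest integer for which

$$V:=k\,(S+rG+\tfrac12)\log4\ \le\ M+3k\log L-7k .$$

Then $L/2\le S\le L$, $T:=S+2rG\le5L/4$, and

$$V\ge M+3k\log L-9k. \tag{6}$$

The threshold $m_P$ is monotone in $k$ and $M$. After lowering $k$ by $o(k)$ with $L$ fixed, we may therefore assume that $k=2r\kappa$, where $\kappa$ is a multiple of $(2^T)!$. Only the first $N=\kappa2^T\le ke^L$ coordinates will be used.

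For $\sigma\in\{1,\dots,G\}^r$, put $\sigma_{r+i}=G+1-\sigma_i$ for $i\le r$, and define

$$s_i=S+(i-1)G+\sigma_i,\qquad1\le i\le2r .$$

These numbers increase strictly, and their mean is $S+rG+\frac12$ for every $\sigma$. Let $I_1=(0,\kappa2^{s_1}]$ and $I_i=(\kappa2^{s_{i-1}},\kappa2^{s_i}]$. Define $\beta^\sigma=\kappa/|I_i|$ on $I_i$, and $\beta^\sigma=0$ after $I_{2r}$.

On $I_i$ we have $2^{-s_i}\le\beta^\sigma\le2^{1-s_i}$, so $\beta^\sigma$ is non-increasing. Also $|\beta^\sigma|=k$. Since $L/3\le\log(1/\beta^\sigma)\le s_i\log2$ on $I_i$, Lemma 4.1(c) gives

$$m^*(\beta^\sigma)\le V-3k\log L+7k\le M .$$

The common classes are $K_S=(0,\kappa2^S]$, the intervals $K_s=(\kappa2^{s-1},\kappa2^s]$ for $S<s\le T$, and the unused coordinates. Write $\beta^\sigma_s$ for the value of $\beta^\sigma$ on $K_s$. Then $\beta_s^\sigma\le2^{1-s}$, and $\beta^\sigma_s|K_s|$ is an integer.

**Step 2: The signals.** Let $a_s=\sqrt{s\log4}$. Let $X_\sigma\subset\mathcal X(k,M)$ consist of the signals obeying $\beta^\sigma$ whose non-zero entries in $K_s$ equal $\pm a_s$. Of the $\kappa$ non-zero entries in $I_i$, at most $2^{1-u}\kappa$ lie in $K_{s_i-u}$. Since $\sum_{u\ge0}u2^{1-u}=4$,

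$$V-6k\le\|\mathbf x\|_2^2\le V\qquad(\mathbf x\in X_\sigma). \tag{7}$$

Fix any list $f_1,\dots,f_P$, and assign each signal to a member that minimizes $\delta(f_l,\mathbf x)$. Two applications of the pigeonhole principle give a member $f$ and a set $\Sigma$ of at least $G^r/P$ vectors $\sigma$ such that $f$ is assigned at least a fraction $1/P$ of $X_\sigma$ for each $\sigma\in\Sigma$. Let $X'$ be the set of all signals in $\bigcup_{\sigma\in\Sigma}X_\sigma$ that are assigned to $f$.

Let $\mathbf x$ maximize $f$ on the finite set $X'$. It suffices to bound $\delta(f,\mathbf x)$ from below. By convexity, $f\le f(\mathbf x)$ on $\operatorname{conv}X'$. So (3) gives

$$\delta(f,\mathbf x)\ge\mathbb E\big[2\langle\mathbf g,\mathbf z\rangle-\|\mathbf z-\mathbf x\|_2^2\big] \tag{8}$$

for every measurable choice $\mathbf z=\mathbf z(\mathbf g)\in\operatorname{conv}X'$.

**Step 3: The models in $\Sigma$ are spread over many scales.** Let $\sigma$ be uniform on $\Sigma$, and put

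$$\bar\beta_s=\mathbb E\beta^\sigma_s,\qquad \rho_s=2^{s-1}\bar\beta_s\in[0,1],\qquad k_s=|K_s|\bar\beta_s\le2\kappa\rho_s .$$

Then $\sum k_s=k$. We claim that

$$\sum_sk_s\log(1+L\rho_s)\le k\log(L/G)+16k. \tag{9}$$

Let $\pi_s=\Pr(s\in\{s_1,\dots,s_{2r}\})$. The bound $\beta^\sigma\le2^{1-s_i}$ on $I_i$ gives $\rho_s\le\sum_{u\ge0}2^{-u}\pi_{s+u}$. The function $\Phi(y)=y\log(1+Gy)$ is increasing and convex, and $\Phi(2y)\le4\Phi(y)$. Jensen's inequality with weights $2^{-u-1}$ therefore gives $\sum\Phi(\rho_s)\le4\sum\Phi(\pi_s)$.

The ranges of the $s_i$ are disjoint sets of size $G$, and on the $i$th range $\pi$ is the law of $s_i$. Also $\Phi(y)\le y\log(Gy)+1/G$. Write $H$ for Shannon entropy. By subadditivity, $\sum_{i\le r}H(\sigma_i)\ge\log|\Sigma|$, and so

$$\sum_s\Phi(\pi_s)\le2\sum_{i=1}^r\big(\log G-H(\sigma_i)+1\big)\le2\log P+2r\le4r .$$

Thus $\sum k_s\log(1+G\rho_s)\le32\kappa r=16k$. The claim follows from $1+L\rho\le(L/G)(1+G\rho)$.

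**Step 4: A test vector.** Put $\theta_s=2^{1-s}(1+L\rho_s)$. Then $\theta_s\ge\beta^\sigma_s$ for all $\sigma$, and $\theta_s\ge L\bar\beta_s$. Define $\xi_s$ by $\Pr(|g|>\xi_s)=\theta_s$. We have $\log(1/\theta_s)=\Theta(L)$, and $\Pr(|g|>\xi)=\Theta(e^{-\xi^2/2}/\xi)$ for $\xi\ge1$. Therefore

$$\xi_s^2=a_s^2-2\log(1+L\rho_s)-\log L+O(1).$$

In particular $(\xi_s-a_s)^2=O(\log^2L/L)=O(1)$, and hence

$$2a_s\xi_s\ge2a_s^2-2\log(1+L\rho_s)-\log L-O(1). \tag{10}$$

Draw $\sigma$ independently of $\mathbf g$, and form a vector $\mathbf y$ as follows. For each $j\in K_s$ with $|g_j|>\xi_s$, independently set $y_j=a_s\operatorname{sign}(g_j)$ with probability $\beta^\sigma_s/\theta_s$. All other entries are zero. The vector $\mathbf z=\mathbb E[\mathbf y\mid\mathbf g]$ has entries

$$z_j=a_s\,(\bar\beta_s/\theta_s)\operatorname{sign}(g_j)\,\mathbf 1_{|g_j|>\xi_s},\qquad j\in K_s.$$

It satisfies

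$$\mathbb E\mathbf z=0,\qquad \mathbb E\langle\mathbf g,\mathbf z\rangle\ge\sum_sk_sa_s\xi_s,\qquad \mathbb E\|\mathbf z\|_2^2\le\frac1L\sum_sk_sa_s^2\le2k .$$

Averaging (7) over $\sigma$ gives $\sum k_sa_s^2\ge V-6k$. Combining this with (7), (9), (10) and finally (6), we find

$$\begin{aligned}\mathbb E\big[2\langle\mathbf g,\mathbf z\rangle-\|\mathbf z-\mathbf x\|_2^2\big]&\ge2V-2k\log(L/G)-k\log L-V-O(k)\\&\ge M+2k\log G-O(k).\end{aligned} \tag{11}$$

**Step 5: Moving the test vector into $\operatorname{conv}X'$.** Condition on $\sigma$ only. The entries of $\mathbf y$ are then independent and symmetric, and those in $K_s$ are non-zero with probability $\beta^\sigma_s$.

A binomial variable with an integer mean has that mean as its mode. So $\mathbf y\in X_\sigma$ with probability at least $(N+1)^{-T}$, and on this event $\mathbf y$ is uniform on $X_\sigma$. Hence

$$\Pr(\mathbf y\in X'\mid\sigma)\ge P^{-1}(N+1)^{-T}.$$

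Let $\mathbf y'$ be a point of $X'$ nearest to $\mathbf y$ in Hamming distance, and let $R$ be that distance. Changing one entry of $\mathbf y$ changes $R$ by at most 1. The bounded differences inequality [8] gives $\Pr(R=0\mid\sigma)\le\exp(-2\,\mathbb E[R\mid\sigma]^2/N)$. Since $N/k$ is fixed,

$$\mathbb ER\le\sqrt{\tfrac N2\big(\log P+T\log(N+1)\big)}=o(k).$$

The vector $\mathbf z'=\mathbb E[\mathbf y'\mid\mathbf g]$ lies in $\operatorname{conv}X'$, and $\mathbb E\|\mathbf z-\mathbf z'\|_2^2\le4a_T^2\,\mathbb ER=o(k)$. Both vectors are supported on the first $N$ coordinates. By Cauchy–Schwarz, replacing $\mathbf z$ by $\mathbf z'$ changes the left side of (11) by $o(k)$.

Now (8) yields $\delta(f,\mathbf x)\ge M+2k\log G-O(k)$. Since $G\ge L/(32b)$, the proposition follows. ∎

## 5. RESULTS AND DISCUSSION

**Comparison with previous work:** The optimal weights of [1, 2, 4, 5, 9] assume known fractions or known marginal probabilities. Their sensitivity to an inaccurate prior is studied in [10].

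The closest upper bound that we know is due to Bah and Ward [11]. They show that weights growing at least like $\sqrt{\log j}$ give a sample complexity proportional to the weighted sparsity. Stokell and Shah [12] exploit an ordering by fitting a list of nested Lasso models. Theorem 3.2 instead bounds the additive loss against the exact optimum $m^*$, for every list size.

Lower bounds over convex regularizers were proved by Celentano and Montanari [13] for permutation-invariant penalties and a known empirical distribution. Traonmilin, Gribonval and Vaiter [14] proved optimality of ℓ₁ for criteria based on restricted isometry. Neither treats unknown fractions or lists of programs, and we know of no earlier lower bound for this setting.

Several ingredients of our proofs are borrowed. The vector (4) is an analogue of the classical codes for monotone sources [15, 16]. The covers in Section 4.2 are in the spirit of Birgé's work on monotone densities [17]. Passing to a convex hull is the principle behind atomic norms [7, 14]. Step 5 is the blowing-up argument of information theory.

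**A closed-form rule.** The heuristic of [1] takes $w^2\propto1+\log((1-\beta)/\beta)$ on a class of fraction $\beta$. It uses the fractions and ignores the class sizes. The following rule uses the sizes, the order and the overall sparsity, and it has a better worst case.

**Proposition 5.1** *(i) Let a ranked model have overall sparsity $k\ge1$. Give each class the mean of $\tau_j=\sqrt{2\log_+((j-1)/k)}$ over that class as its weight. Then $\delta(\|\cdot\|_{\mathbf w},\mathbf x)\le2m^*(\beta)+1$ for every $\mathbf x$ obeying the model.*

*(ii) There are two-class models on which the threshold (2) of the heuristic of [1] exceeds $2.2\,m^*(\beta)$.*

*Proof.* Jensen's inequality for the density $2y^2\varphi(y)$ on $y>0$ gives

$$q(\tau)=e^{-\tau^2/2}\int_0^\infty2y^2\varphi(y)e^{-\tau y}dy\ \ge\ q_0:=\exp\big(-\tau^2/2-\tau\sqrt{8/\pi}\big). \tag{12}$$

(i) By (5) and the convexity of $J$ in $\tau$,

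$$\delta\le\sum_jJ(\beta_j,\tau_j)\le\sum_jq(\tau_j)+\sum_j\beta_j\,\zeta\Big(\frac{j-1}k\Big),\qquad \zeta(x)=(1+2\log x)\mathbf 1_{x>1}.$$

Integration by parts and the identity $(Qe^{\tau^2/2})'=-q_1e^{\tau^2/2}$ give $\int_1^\infty q(\sqrt{2\log x})\,dx=1$. So the first sum is at most $2k+1$. It remains to show that the second sum is at most $2\sum(\psi(\beta_j)-\beta_j)$.

Since $\psi$ is concave, it suffices to check the vertices of the polytope $\{1\ge\beta_1\ge\dots\ge\beta_n\ge0,\ |\beta|=k\}$. A vertex consists of $(1-\mu)k$ ones, then $\mu kU$ entries equal to $1/U$, then zeros, where $0\le\mu\le1$ and $U>1$. At such a vertex the second sum is at most

$$\frac{\mu k}U\int_0^U\zeta(1+\mu(y-1))\,dy\le\frac{\mu k}U\int_0^U\zeta(y)\,dy=2\mu kF(U),$$

where $F(U)=\log U-\frac12+\frac1{2U}$. We therefore need $F(U)\le U\psi(1/U)-1$. By (12), it is enough to prove $F(U)-(U-1)q_0\le\tau^2$ for all $\tau\ge0$.

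The function $F$ is concave on $[1,\infty)$, with $F(1)=0$ and $F'(1)=\frac12$. This settles the case $q_0\ge\frac12$. Otherwise write $q_0=y-y^2/2$ with $0<y<1$. The left side is largest at $U=1/y$, where it equals $W=\log\frac1y-\frac32+2y-\frac{y^2}2$. Also

$$\log\tfrac1y+\tfrac y2\le\log\tfrac1{q_0}\le\min\big\{\tau^2+\tfrac4\pi,\ 2\tau^2+\tfrac4{3\pi}\big\}.$$

For $y\le0.15$, the first bound gives $\tau^2-W\ge\frac32-\frac4\pi-\frac{3y}2>0$. For $y\ge0.15$, the second gives

$$\tau^2-W\ge1.28-\big[\tfrac12\log\tfrac1y+\tfrac{7y}4-\tfrac{y^2}2\big].$$

The bracket first decreases and then increases on $[0.15,1]$, and it is at most $1.25$ at both ends. This proves (i).

(ii) Take classes of sizes $n_1$ and $n_2\sim n_1/(\epsilon\log^2(1/\epsilon))$, with fractions $0.1$ and $\epsilon$, and let $\epsilon\to0$. By Lemma 4.1(c), $m^*/n_1\to\psi(0.1)\le J(0.1,1)<0.3357$.

Normalize the heuristic so that $w^2=1+\log((1-\beta)/\beta)$, and fix a small $\eta>0$. If $t^2\le2-\eta$ in (2), then by (12) the second class contributes at least $n_1\epsilon^{-\eta/2+o(1)}$. Otherwise the first class contributes at least $0.1n_1(1+(2-\eta)(1+\log9))$, which exceeds $0.739n_1$ for small $\eta$. Finally, $0.739/0.3357>2.2$. ∎

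### 5.1. Conclusion

When $M/k$ is large, the order of the coordinates together with $k$ and $M$ yields the threshold of [1] to first order. In high enough dimension, every fixed convex regularizer must pay the second-order term $2k\log(M/k)$, and longer lists reduce it only through $\log P$.

Two questions remain open. Our lower bound does not cover methods that choose the regularizer after seeing the data, such as reweighting. It also does not determine the list size needed as $\varepsilon\to0$ with $M/n$ held fixed.
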